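\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}

\begin{document}

\title{A Sliding-Window Proof of the Hypercuboid Communication Load for Cascaded Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed computing (CDC) uses repeated Map computations to save communication. Woolsey, Chen, and Ji gave a hypercuboid design for cascaded CDC in which every file and every output function is assigned to $r\ge2$ nodes, and they determined the communication load of their scheme. Its last Shuffle round requires each receiver to solve a system of $(2r-1)2^{r-1}$ linear equations with unspecified coefficients. We give a short, self-contained proof that the same load is achievable for all side lengths of the hypercuboid, with the same division of the data into $2r-1$ packets. The proof 1) uses only explicit XORs, 2) replaces the linear system by $r$ sliding-window sums of $2r-1$ packets, and 3) obtains the load from a single count. For this file and function assignment, and independent uniform intermediate values, we also rederive their lower bounds, correcting one misprint. Whenever the hypercuboid has more than one point, the load is less than twice the optimum. The earlier factors were $64/29$ for homogeneous networks and $8/3$ for heterogeneous networks.
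\end{abstract}

\section{Introduction}
\label{sec:intro}

In a MapReduce computation, nodes turn input files into intermediate values (IVs), exchange the IVs in a Shuffle phase, and combine them into outputs. Li \emph{et al.} \cite{li} showed that mapping every file at $r$ nodes allows the exchange to be coded, which lowers its cost. Their framework, coded distributed computing (CDC), is called \emph{cascaded} when each output function is computed at $s>1$ nodes.

Woolsey, Chen, and Ji \cite{wcj}, continuing \cite{wcj18,wcj19}, treated $r=s$ by indexing files and functions with the points of an $r$-dimensional hypercuboid. Their main result \cite[Theorem 1]{wcj} is a closed formula for an achievable communication load. The first $r-1$ rounds of their Shuffle phase XOR pairs of IVs. The difficulty lies in the last round, in which groups of $2r$ nodes exchange linear combinations. The argument in \cite[Appendix B]{wcj} observes that a receiver has as many equations as unknowns. Outside an example with $r=2$, it does not choose the coefficients or show that the equations are independent. Later work \cite{cheng,zhang} lists the scheme among those that do not operate over the binary field, and constructs binary schemes for other file and function assignments.

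The last round is an instance of cooperative data exchange \cite{rouayheb,courtade}. General solutions to that problem check cut conditions and then use network coding over a large enough field. Explicit solutions are known for particular structures. Nitinawarat and Narayan \cite{nn} pack a graph with trees and code on each tree separately. Mukherjee, Chatterjee, and Sethi \cite{mcs} extend this packing approach to certain hypergraphs, and their Proposition 7 has a single sender broadcast XORs of three consecutive bits along a cycle. That is the closest precedent we know for the code below. XOR codes with packet splitting also appear in embedded index coding \cite{sasi}.

\emph{Contributions:} We prove \cite[Theorem 1]{wcj} in full from one identity: if $Y_i=p_i\oplus\cdots\oplus p_{i+r-1}$, then $Y_i\oplus Y_{i+1}=p_i\oplus p_{i+r}$. The file mapping, the function assignment, the paired XORs and the value of the load are due to \cite{wcj}. The following points are different.
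\begin{itemize}
\item The last round is divided into independent exchanges of $2r-1$ packets, each using $r$ window sums from $r$ different senders. Decodability follows from the identity above, with no rank computation, random coding or field extension.
\item The first $r-1$ rounds are handled together, so the load is computed without a sum over rounds or node groups.
\item The lower bounds of \cite[Theorems 2 and 3]{wcj} are obtained by counting pairs of lattice points. For this assignment, and any hypercuboid with more than one point, the factor between the load and the optimum is reduced to $2$.
\end{itemize}
No result from the cited papers is used in the proofs.

Section \ref{sec:model} fixes the model. Section \ref{sec:scheme} gives the Shuffle phase with two examples, and Section \ref{sec:load} states the theorems. Section \ref{sec:discussion} compares the proof with that of \cite{wcj}, and Section \ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix \ref{app:ach}, and the lower bounds are proved in Appendix \ref{app:conv}.

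\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, and $\oplus$ for the XOR of bit strings of equal length. For a tuple $a$, the notation $k\in a$ means that $k$ is one of its entries. An empty product equals $1$.

\section{Network Model and Problem Formulation}
\label{sec:model}

There are $K$ nodes, $N$ files and $Q$ output functions. Each pair consisting of a function and a file has an IV of $T$ bits. In the Map phase a node computes all IVs of the files it stores. In the Shuffle phase the nodes broadcast messages computed from their IVs. Every node must then recover, without error, all IVs of the functions assigned to it. The \emph{communication load} is the total number of broadcast bits divided by $QNT$.

We use the assignment of \cite{wcj}, called there the Node Group File Mapping and the Cascaded Function Assignment. Let $r\ge2$. The nodes are partitioned into sets $\Kc_1,\ldots,\Kc_r$ of arbitrary positive sizes $x_1,\ldots,x_r$. A \emph{point} is a tuple of nodes
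\[
a=(a_1,\ldots,a_r)\in\Kc_1\times\cdots\times\Kc_r ,
\]
so there are $X=\prod_i x_i$ points. Each point carries its own $\eta_1$ files and $\eta_2$ functions, and these are given to exactly the $r$ nodes of that point. Thus $N=\eta_1X$ and $Q=\eta_2X$. The network is \emph{homogeneous} if all $x_i$ are equal.

The \emph{block} $V(a,b)$ is the concatenation of the IVs of the functions at $a$ on the files at $b$. It has $\beta=\eta_1\eta_2T$ bits, and $QNT=\beta X^2$. The problem is now described by one rule:
\begin{equation}
\label{eq:rule}
\text{node $k$ \emph{holds} $V(a,b)$ if $k\in b$, and \emph{needs} $V(a,b)$ if $k\in a$.}
\end{equation}
As in \cite{wcj}, blocks will be cut into $2r-1$ equal packets, so for achievability we take $\beta$ to be a multiple of $2r-1$. The $t$-th packet of $V(a,b)$ is written $V^t(a,b)$.

\begin{defn}
For this assignment, $L^*$ is the infimum of the communication load over all $T$ and all Shuffle schemes, when the IVs are independent and uniformly distributed.
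\end{defn}

\section{Sliding-Window Approach for Cascaded CDC}
\label{sec:scheme}

We call an ordered pair of points $(a,b)$ \emph{disjoint} if $a_i\ne b_i$ for all $i$. These are the pairs served in the last round of \cite{wcj}. We first illustrate the scheme on a square, then define it in general, and then apply it to a cuboid.

\subsection{$2$-Dimensional Homogeneous Example}

\begin{example}
Let $\Kc_1=\{1,2\}$ and $\Kc_2=\{3,4\}$, and write the points as $13,14,23,24$. The points $13$ and $14$ share node $1$, which broadcasts $V(13,14)\oplus V(14,13)$. The other three sides of the square are treated in the same way.

The four blocks of disjoint pairs remain. We arrange their twelve packets in four rows.
\[
\begin{array}{c|ccc}
(a,b)&p_1&p_2&p_3\\ \hline
(13,24)&V^1(23,14)&V^2(24,13)&V^3(14,23)\\
(14,23)&V^1(24,13)&V^2(23,14)&V^3(13,24)\\
(23,14)&V^1(13,24)&V^2(14,23)&V^3(24,13)\\
(24,13)&V^1(14,23)&V^2(13,24)&V^3(23,14)
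\end{array}
\]
In each row, node $a_1$ broadcasts $p_1\oplus p_2$ and node $a_2$ broadcasts $p_2\oplus p_3$. Every node holds $p_1$ or $p_3$, so it recovers the entire row. The load is $(4+8/3)/16=5/12$, as in \cite[Example 1]{wcj}.
\end{example}

\subsection{General Achievable Scheme}
\label{sec:general}

\textbf{Paired Shuffle:} For each unordered pair of distinct points $a,b$ with a common node, one common node broadcasts
\begin{equation}
\label{eq:pair}
V(a,b)\oplus V(b,a).
\end{equation}

\textbf{Packet Rows:} Define the $r$ \emph{windows}
\[
I_i=\{i,i+1,\ldots,i+r-1\}\subseteq[2r-1],\qquad i\in[r].
\]
For $t\in[2r-1]$, let $\sigma_t$ act on disjoint pairs $(a,b)$ by exchanging $a_i$ and $b_i$ for every $i$ with $t\in I_i$. The \emph{row} of a disjoint pair $(a,b)$ consists of the packets
\begin{equation}
\label{eq:row}
p_t=V^t\big(\sigma_t(a,b)\big),\qquad t\in[2r-1].
\end{equation}

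\textbf{Window Shuffle:} For each disjoint pair $(a,b)$ and each $i\in[r]$, node $a_i$ broadcasts the sum over the $i$-th window of the row of $(a,b)$,
\begin{equation}
\label{eq:window}
Y_i=p_i\oplus p_{i+1}\oplus\cdots\oplus p_{i+r-1}.
\end{equation}

\begin{remark}
\label{rem:same}
This is the Multi-round Shuffle Phase of \cite{wcj} with a specific choice of coefficients. The messages \eqref{eq:pair} are those of its first $r-1$ rounds. In its last round, for each set $\Sc$ containing two nodes from every $\Kc_i$, each node of $\Sc$ sends $2^{r-1}$ linear combinations of packets from the disjoint pairs whose nodes form $\Sc$. The messages \eqref{eq:window} have exactly this form. Indeed, $\sigma_t$ preserves the node set of a pair, and a given $k\in\Sc$ lies in $a$ for $2^{r-1}$ of the $2^r$ pairs $(a,b)$ with node set $\Sc$.
\end{remark}

\subsection{$3$-Dimensional Heterogeneous Example}

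\begin{example}
Let $\Kc_1=\{1,2\}$, $\Kc_2=\{3,4\}$ and $\Kc_3=\{5,6,7,8\}$. The row of $(135,246)$ is
\[
V^1(235,146),\quad V^2(245,136),\quad V^3(246,135),\quad V^4(146,235),\quad V^5(136,245).
\]
Nodes $1$, $3$ and $5$ broadcast, respectively,
\[
Y_1=p_1\oplus p_2\oplus p_3,\qquad Y_2=p_2\oplus p_3\oplus p_4,\qquad Y_3=p_3\oplus p_4\oplus p_5 .
\]
Node $4$, for instance, holds $p_1$ and $p_5$. It obtains $p_4$ from $Y_1\oplus Y_2$, then $p_2$ from $Y_2\oplus Y_3$, and finally $p_3$ from $Y_1$. Of the $240$ ordered pairs of distinct points, $48$ are disjoint. The load is $(192\cdot\frac12+48\cdot\frac35)/256=0.4875$, as in \cite[Example 3]{wcj}.
\end{example}

\section{Achievable Communication Load and Optimality}
\label{sec:load}

The three theorems below are numbered as their counterparts in \cite{wcj}. All of them concern the assignment of Section \ref{sec:model}.

\subsection{Achievable Communication Load}

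\begin{theorem}
\label{th:ach}
Let $r\ge2$, let $x_1,\ldots,x_r$ be positive integers, and let $2r-1$ divide $\eta_1\eta_2T$. The Shuffle phase of Section \ref{sec:general} gives every node all the IVs it needs, using only XORs, with communication load
\begin{equation}
\label{eq:Lc}
L_{\rm c}=\frac{X-1}{2X}+\frac{1}{X(4r-2)}\prod_{i=1}^r(x_i-1).
\end{equation}
In particular,
\begin{equation}
\label{eq:upper}
L_{\rm c}<\frac12+\frac1{4r-2}=\frac{r}{2r-1}\le\frac23 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ach}.
\end{IEEEproof}

\subsection{Optimality}

\begin{theorem}
\label{th:hom}
If $r\ge2$ and $x_1=\cdots=x_r=m\ge2$, then
\begin{equation}
\label{eq:hom}
L^*\ge\frac12-\frac1{4m-2}-\frac{1}{m^{2r}}\sum_{n=1}^{m-1}\frac{n^{2r}}{4n^2-1},
\end{equation}
and $L_{\rm c}<2L^*$.
\end{theorem}

\begin{theorem}
\label{th:het}
Let $r\ge2$ and $x_1\ge\cdots\ge x_r\ge1$ with $x_1\ge2$, and put $x_{r+1}=1$. Then $L^*\ge\max(L_{P1},L_{P2})$, where
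\begin{equation}
\label{eq:LP}
L_{P1}=\frac{x_1-1}{2x_1},\qquad
L_{P2}=\frac1{X^2}\sum_{i=1}^r\Bigg(\prod_{j=i+1}^r x_j^2\Bigg)\sum_{n=x_{i+1}+1}^{x_i}\ \sum_{\ell=1}^i(n-1)^{2\ell-1}n^{2(i-\ell)} .
\end{equation}
Moreover, $L_{\rm c}<2L^*$.
\end{theorem}
\begin{IEEEproof}
Both theorems are proved in Appendix \ref{app:conv}.
\end{IEEEproof}

\begin{remark}
The arXiv version of \cite{wcj} prints $\prod_{j=1}^{i-1}x_j^2$ in $L_{P2}$ where \eqref{eq:LP} has $\prod_{j=i+1}^{r}x_j^2$. For side lengths $(4,2,2)$ the printed expression equals $1349/256$, which exceeds $1$ and cannot be a lower bound. Formula \eqref{eq:LP} gives $101/256\approx0.3945$, the numerical value reported in \cite{wcj}. We therefore regard the difference as a misprint.
\end{remark}

\section{Discussions}
\label{sec:discussion}

\subsection{Achievability}

To complete the argument of \cite{wcj} as it is set up there, one must choose the coefficients so that $2r$ square matrices of order $(2r-1)2^{r-1}$, one for each receiver in a group, are all invertible. The rows \eqref{eq:row} remove this step. Within a row, each node holds either a window or the complement of a window. It therefore holds exactly one of any two packets at distance $r$, and consecutive window sums differ by just such a pair. The same description handles every $r$ and all side lengths. Unlike the one-shot schemes of \cite{cheng,zhang}, the decoder combines several received messages.

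The computation of the load also becomes shorter. In \cite[Appendix A]{wcj} the node groups of each round are enumerated, and the rounds are added using a subset-product identity. Here a block of a disjoint pair costs $r/(2r-1)$ of its size and every other off-diagonal block costs one half. Only the number of disjoint pairs has to be counted.

\subsection{Lower Bounds}

The principle used in Appendix \ref{app:conv} is not new. It is the acyclic bound of index coding \cite{bbjk}, used for CDC in \cite{wcj,wcj20}, and the two node orders are those of \cite{wcj}. We prove it directly as a count of pairs. The factor $2$ comes from treating $x_1=2$ separately when comparing $L_{\rm c}$ with $L_{P1}$. We do not determine $L^*$ exactly.

\section{Conclusion}
\label{sec:conclusion}

The hypercuboid load of Woolsey, Chen, and Ji is achieved by two kinds of XOR messages: transposed pairs of blocks, and sliding-window sums of packets. This gives an elementary and complete proof of their main theorem, and shows that their scheme can be run over the binary field at no cost in load or packet size.

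\appendices

\section{Proof of Theorem \ref{th:ach}}
\label{app:ach}

\emph{Pairs with a common node.} A node that needs $V(a,a)$ already holds it. If $a\ne b$ have a common node, that node holds both terms of \eqref{eq:pair} and can send their sum. Every node of $a$ holds $V(b,a)$, so it recovers $V(a,b)$.

\emph{One row.} Fix a disjoint pair $(a,b)$. The $i$-th entry of the second point of $\sigma_t(a,b)$ is $a_i$ if $t\in I_i$, and $b_i$ otherwise. By \eqref{eq:rule},
\[
\text{$a_i$ holds $p_t$ for $t\in I_i$,}\qquad\text{$b_i$ holds $p_t$ for $t\notin I_i$.}
\]
In particular, $a_i$ can send $Y_i$. For $1\le t<r$, every window contains exactly one of $t$ and $t+r$. Hence each of the $2r$ nodes of $(a,b)$ holds one of $p_t$ and $p_{t+r}$, and obtains the other from
\[
Y_t\oplus Y_{t+1}=p_t\oplus p_{t+r}.
\]
It then obtains the remaining packet as $p_r=Y_1\oplus p_1\oplus\cdots\oplus p_{r-1}$. So all $2r$ nodes learn the whole row.

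\emph{All rows.} Let $(a,b)$ be disjoint and let $t\in[2r-1]$. Since $\sigma_t$ is an involution, $V^t(a,b)$ is the $t$-th packet in the row of $\sigma_t(a,b)$. That pair has the same $2r$ nodes as $(a,b)$, so every node of $a$ learns $V^t(a,b)$. All needs are therefore met.

\emph{The load.} There are $D=X\prod_i(x_i-1)$ disjoint pairs, and each accounts for $r$ messages of $\beta/(2r-1)$ bits. The other $X(X-1)-D$ ordered pairs of distinct points are served two at a time by messages of $\beta$ bits. Dividing the total by $\beta X^2$ gives
\[
\frac1{X^2}\left(\frac{X(X-1)-D}{2}+\frac{rD}{2r-1}\right)=\frac{X-1}{2X}+\frac{D}{X^2(4r-2)},
\]
which is \eqref{eq:Lc}. Since $D<X^2$ and $r\ge2$, \eqref{eq:upper} follows. \hfill$\blacksquare$

\section{Proof of Theorems \ref{th:hom} and \ref{th:het}}
\label{app:conv}

\emph{A counting bound.} List the nodes in any order $k_1,\ldots,k_K$, and put
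\[
\tau(a)=\min\{t:k_t\in a\},\qquad \Ec=\{(a,b):\tau(a)<\tau(b)\}.
\]
We claim that
\begin{equation}
\label{eq:count}
L^*\ge|\Ec|/X^2 .
\end{equation}
Give an observer the sequence $Z$ of all broadcast messages and the collection $U$ of all blocks indexed outside $\Ec$. Suppose it knows every $V(a,b)$ with $\tau(a)<t$, which is vacuous for $t=1$. A block $V(a,b)$ held by $k_t$ has $\tau(b)\le t$. So either $\tau(a)<t$ or $(a,b)\notin\Ec$, and in both cases the observer knows the block. It can thus run the decoder of $k_t$ and learn every $V(a,b)$ with $\tau(a)=t$. By induction, $(Z,U)$ determines all blocks. The blocks are independent and uniform, so $H(Z)\ge H(Z\mid U)\ge\beta|\Ec|$. This proves \eqref{eq:count}.

\emph{The bound $L_{P1}$.} List the nodes of $\Kc_1$ first. Then $\tau$ takes each value in $[x_1]$ on $X/x_1$ points. Hence $|\Ec|=\binom{x_1}{2}(X/x_1)^2$, and \eqref{eq:count} gives $L^*\ge L_{P1}$.

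\emph{The factor $2$.} We now have $2L^*\ge1-1/x_1$. If $x_1\ge3$, this is at least $2/3$, which exceeds $L_{\rm c}$ by \eqref{eq:upper}. If $x_1=2$, then $\prod_i(x_i-1)\le1$, and \eqref{eq:Lc} gives
\[
L_{\rm c}\le\frac12-\frac1{2X}+\frac1{6X}<\frac12\le2L^* .
\]

\emph{The bound $L_{P2}$.} Number the nodes of each $\Kc_\ell$ from $1$ to $x_\ell$. List all nodes by decreasing number, breaking ties by increasing $\ell$. Let $k_t$ be node number $n\ge2$ of $\Kc_\ell$, and let $i\ge\ell$ be the index with $x_{i+1}<n\le x_i$. The points with $\tau\ge t$ form a box. Its side is $n-1$ in the dimensions before $\ell$, $n$ in dimensions $\ell$ through $i$, and $x_j$ in each dimension $j>i$. Of these points,
\[
P=(n-1)^{\ell-1}n^{i-\ell}\prod_{j>i}x_j
\]
have $\tau=t$, and $(n-1)P$ have $\tau>t$. So $\Ec$ contains $(n-1)P^2$ pairs with $\tau(a)=t$. Summing over $i$, $n$ and $\ell$ gives $|\Ec|\ge X^2L_{P2}$, which completes the proof of Theorem \ref{th:het}.

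\emph{The homogeneous case.} If every $x_i$ equals $m$, only $i=r$ contributes to $L_{P2}$. Put $c_n=(n-1)/(2n-1)$. Summing the geometric series in $\ell$, and then summing by parts, gives
\[
m^{2r}L_{P2}=\sum_{n=1}^m c_n\big(n^{2r}-(n-1)^{2r}\big)=c_m m^{2r}-\sum_{n=1}^{m-1}(c_{n+1}-c_n)\,n^{2r}.
\]
Since $c_m=\frac12-\frac1{4m-2}$ and $c_{n+1}-c_n=\frac1{4n^2-1}$, this yields \eqref{eq:hom}. The factor $2$ was proved above, so Theorem \ref{th:hom} follows. \hfill$\blacksquare$

\end{document}
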